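# Optimal Window Length for Online Reconstruction from a Spike Train Ensemble Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal encoded by convolve-then-threshold neurons can be decoded online by orthogonalizing each new spike against a window of $w$ earlier spikes. Suppose that spikes more than $d$ positions apart are orthogonal, and that the projection of each spike onto the span of the others has norm at most $\beta<1$. Chattopadhyay and Banerjee proved that a single windowed update is then close to the exact update. Under the same assumptions, this paper bounds the error of the entire reconstruction, uniformly in the number of spikes, and determines the best worst-case rate. Relative error $\epsilon$ requires, and is achieved by, a window of $L[\log(1/\epsilon)+O(\log(2/\beta))]$ spikes. Here $L$ is given exactly by an extremal problem for cosine polynomials, and $L\sim\binom{d+2}{3}\big((1-\beta^2)^{-1/2}-1\big)^2$ as $d\to\infty$ with $\beta$ fixed. The lower bound holds for every deterministic decoder that fixes each spike's coefficient within $w$ further spikes. It is attained on spike trains generated by the threshold mechanism with a specially constructed kernel. Uniform exponential convergence, without a claim of optimality, is also proved for exponentially decaying kernels such as gammatones, under the same projection bound and a minimum interspike interval.

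## I. Introduction

Sensory neurons represent continuous-time stimuli by trains of spikes. Chattopadhyay and Banerjee [1] model this process by convolution followed by thresholding, so that each spike reports the inner product of the input with a shifted kernel. The optimal reconstruction is the projection of the input onto the span of these kernels. Every new spike can change all of its coefficients, whereas a real-time decoder must eventually commit to its output. They therefore propose a recursion that uses only the last $w$ spikes.

Their Windowing Theorem [1, Theorem 4] states that one step of this recursion is within $\epsilon$ of the exact step, for a window independent of the number $N$ of spikes. It leaves open whether these errors accumulate. Adding up the bounds in its proof controls the full reconstruction only when $w$ grows like $\log N$. It also leaves open how long the window must be, and whether another decoder could commit sooner.

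**Related Work and Contribution:** Inverses of banded matrices decay exponentially, at a rate controlled by the condition number [2]. Exponential weighting as a way of proving such decay is due to Combes and Thomas [3]. In time series, finite-past prediction is controlled by Baxter's inequality [4] and its nonstationary counterparts [5]. The approximate inverse implicit in the windowed recursion is that of Vecchia [6]. Hamam and Romberg [7] show that truncation errors in streaming least squares do not accumulate under block diagonal dominance.

These error bounds start from control of the smallest eigenvalue. The hypothesis of [1] is uniform minimality, which bounds only the diagonal of the inverse Gram matrix. For certain systems of translates, uniform minimality is known to imply a lower eigenvalue bound [8]. Here we work with the diagonal bound directly, which gives the exact rate. The localization identity in Lemma 2 is the standard IMS formula [9], and the product in Theorem 4 is modeled on the classical estimate from the Szegő recursion [10].

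The first three contributions below use only the overlap and projection bounds of [1].

1. Section IV reduces the decay problem for arbitrary spike trains to a scalar extremal problem. This defines a *memory length* $L(d,\beta)$, whose asymptotics we find with the leading constant.
2. Section V shows that the whole windowed reconstruction converges at rate $e^{-w/L}$, uniformly in $N$.
3. Section VI shows that, in the worst case for given $d$ and $\beta$, no deterministic decoder with delay $w$ has a better rate. This includes nonlinear decoders that remember the entire past.
4. Section VII proves uniform exponential convergence when bounded overlap is replaced by exponential decay of the Gram matrix. This covers untruncated gammatone kernels that satisfy the projection bound.

## II. Coding

We use the encoder of [1]. There are $m$ continuous real kernels $\Phi^1,\dots,\Phi^m$ of unit $L^2$ norm. Except in Section VII, they are supported in $[0,\tau]$. Given a bounded, compactly supported input $X$, neuron $j$ fires when $(X*\Phi^j)(t)$ equals

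$$T^j(t)=C+\sum_{t_p^j\in[t-\delta,t)}M\Big(1-\frac{t-t_p^j}{\delta}\Big).\tag{1}$$

Here the $t_p^j$ are its earlier firing times, and $C,M,\delta>0$. Spikes are sorted by time. The $i$th spike, fired by neuron $j_i$ at time $t_i$, is identified with $\phi_i(t)=\Phi^{j_i}(t_i-t)$. It reveals $T_i=\langle X,\phi_i\rangle$.

**Notation:**

- $V_{[a,b]}$ is the span of the $\phi_i$ with $a\le i\le b$ and $1\le i\le N$. The orthogonal projection onto it is $\Pi_{[a,b]}$, and $\Pi=\Pi_{[1,N]}$.
- $P=[\langle\phi_i,\phi_j\rangle]$ is the Gram matrix, and $G=P^{-1}$.
- $\psi_i=\sum_jG_{ij}\phi_j$ are the dual vectors. The coefficient of $\phi_i$ in $v\in V_{[1,N]}$ is $\langle v,\psi_i\rangle$.
- $\operatorname{av}(f)$ is the mean of a $2\pi$-periodic function, and $\mathrm i=\sqrt{-1}$. Sums over spikes omit indices outside $[1,N]$.

Fix an integer $d\ge1$ and $\beta\in(0,1)$, and put

$$K=\frac1{1-\beta^2},\qquad \kappa=\sqrt K-1,\qquad B=\binom{d+2}{3}.$$

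We will use $\max(d,d^3/6)\le B\le d^3$ and $\sum_{k=0}^d(d-2k)^2=2B$.

**Assumption 1 (Overlap).** $P_{ij}=0$ whenever $|i-j|>d$.

**Assumption 2 (Projection bound).** The projection of each $\phi_i$ onto the span of the other spikes has norm at most $\beta$.

**Justification:** These are the conditions used in [1, Theorem 4]. If $M>2\|X\|_\infty\sqrt\tau$, spikes of one neuron are more than $\delta/2$ apart [1, Corollary 0.1], so Assumption 1 holds with $d=m\lceil2\tau/\delta\rceil$. Assumption 2 is Assumption 2 of [1]. The squared distance from $\phi_i$ to the span of the others is $1/G_{ii}$, so it says exactly that $P$ is invertible and $G_{ii}\le K$ for all $i$.

A train $\phi_1,\dots,\phi_N$ satisfying both assumptions is called *admissible*. Both assumptions pass to any consecutive part of the train.

## III. Decoding

The signal of least energy consistent with the first $N$ spikes is

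$$X_N^*=\Pi X=\sum_i\alpha_i\phi_i,\qquad \alpha=GT.$$

Let $u_{n,w}$ be the unit vector in the direction of $\phi_n-\Pi_{[n-w,n-1]}\phi_n$. The vectors $u_n=u_{n,n-1}$ form the Gram–Schmidt basis. The windowed recursion of [1] adds $\langle X,u_{n,w}\rangle u_{n,w}$ at step $n$, so its output is

$$X^*_{N,w}=R_wX,\qquad R_w=\sum_{n=1}^N\langle\,\cdot\,,u_{n,w}\rangle u_{n,w}.\tag{2}$$

Note that $R_w=R_w\Pi$.

More generally, a *decoder with delay $w$* is any deterministic rule that outputs $\sum_{i\le N}\hat\alpha_i\phi_i$ after $N$ spikes, where $\hat\alpha_i$ is determined by the first $i+w$ spikes whenever $i+w\le N$. It may use the kernels, the threshold parameters, and the time, neuron index and threshold of each of those spikes. The recursion (2) has delay $w$.

## IV. Memory Length and Stability of the Solution

Let $\mathcal C$ be the set of cosine polynomials

$$f(\theta)=1+2\sum_{k=1}^dc_k\cos k\theta,\qquad f>0\text{ on }\mathbb R,\qquad\operatorname{av}(1/f)\le K.$$

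Define

$$\gamma=\min\{s>0:\ f(\mathrm is)=0\text{ for some }f\in\mathcal C\},\qquad L=1/\gamma,\qquad\rho=e^{-\gamma}.\tag{3}$$

The set in (3) is nonempty. Indeed, $1-\sqrt{1-K^{-2}}\cos d\theta$ lies in $\mathcal C$ and vanishes at $\mathrm is$ when $\tanh(ds)=1/K$. The set $\mathcal C$ is compact by $|c_k|\le1$ and Fatou's lemma, since a nonnegative cosine polynomial with a real zero has a nonintegrable reciprocal. So the minimum is attained and positive. The example and continuity give

$$e^{\gamma d}\le\sqrt2/\beta,\qquad\qquad f(\mathrm i\gamma)\ge0\quad\text{for all }f\in\mathcal C.\tag{4}$$

For $d=1$ the example is extremal, and $\gamma=\operatorname{artanh}(1-\beta^2)$.

Fix an $f$ attaining (3). By the Fejér–Riesz theorem, $f(\theta)=q(e^{\mathrm i\theta})q(e^{-\mathrm i\theta})$ for a real polynomial $q(z)=\sum_{k=0}^dq_kz^k$ with $q_0>0$ and no zero in $|z|\le1$. Then $\sum q_k^2=1$ and $q(1/\rho)=0$. The squares of the Taylor coefficients of $1/q$ sum to at most $K$. Moreover,

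$$q(\rho)=\sum_{k=0}^dq_k(\rho^k-\rho^{d-k}),\qquad|\rho^k-\rho^{d-k}|\le(1-\rho)|d-2k|.\tag{5}$$

Cauchy–Schwarz and $(1-\rho)/(1+\rho)=\tanh(\gamma/2)\le\gamma/2$ now give

$$q(\rho)^2\le2B(1-\rho)^2\le B\gamma(1-\rho^2).\tag{6}$$

**Theorem 1 (Memory Length Theorem).** *For $d\ge1$ and $0<\beta<1$:*

*(a) $d/\log(\sqrt2/\beta)\le L\le KB$.*

*(b) $L/(\kappa^2B)\to1$ along every sequence of pairs $(d,\beta)$ with $\kappa d\to\infty$.*

*(c) $Kd^3/L\le c\,\beta^{-5}$ for an absolute constant $c$.*

**Proof:** See Appendix A. ∎

The next lemma connects (3) to spike trains, which need have no stationary structure. It does not use Assumption 1.

**Lemma 1.** *Suppose Assumption 2 holds. For a unit vector $g\in\mathbb R^N$, put*

$$f_g(\theta)=\sum_{j,k}g_jg_kP_{jk}\cos((j-k)\theta).$$

*(a) $f_g>0$ on $\mathbb R$, $\operatorname{av}(f_g)=1$ and $\operatorname{av}(1/f_g)\le K$.*

*(b) If $s>0$ and $f_g(\mathrm is)\ge0$ for every such $g$, then*

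$$|G_{jk}|\le\sqrt{G_{jj}G_{kk}}\;\operatorname{sech}(s(j-k)).$$

**Proof:** (a) Let $v_j=g_je^{\mathrm ij\theta}$. Then $f_g(\theta)=v^*Pv>0$, and its mean is $\sum g_j^2P_{jj}=1$. Cauchy–Schwarz gives $1\le(v^*Pv)(v^*Gv)$. Hence

$$\operatorname{av}(1/f_g)\le\operatorname{av}(v^*Gv)=\sum_jg_j^2G_{jj}\le K.$$

(b) Let $\Omega=\operatorname{diag}(e^{sj})$. For unit $g$ we have $g^T\Omega P\Omega^{-1}g=f_g(\mathrm is)$, so this quadratic form is nonnegative on $\mathbb R^N$. Given $y\in\mathbb R^N$, take $g=\Omega G\Omega^{-1}y$. Then

$$y^T\Omega G\Omega^{-1}y=g^Ty=g^T\Omega P\Omega^{-1}g\ge0.$$

Thus the symmetric part of $\Omega G\Omega^{-1}$, namely $[G_{jk}\cosh(s(j-k))]$, is positive semidefinite. Its $2\times2$ principal minors give the bound. ∎

**Corollary 1.** *Every admissible train satisfies*

$$|G_{jk}|\le K\operatorname{sech}((j-k)/L)\le2Ke^{-|j-k|/L},\tag{7}$$

*and the condition number of $P$ is at most $(2d+1)K(1+\pi L)$.*

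**Proof:** By Assumption 1 and Lemma 1(a), every $f_g$ lies in $\mathcal C$. By (4), Lemma 1(b) applies with $s=\gamma$. The absolute row sums of $P$ and $G$ are at most $2d+1$ and $K(1+\pi L)$, respectively. ∎

So the exponential growth of the condition number that [1, Theorem 3] finds under a weaker hypothesis cannot occur for admissible trains.

## V. Windowed Iterative Reconstruction of the Entire Signal

**Theorem 2 (Uniform Windowing Theorem).** *Let $L\le\Lambda\le KB$, $\ell=\max(d,\lceil\Lambda\rceil)$ and $D=6Kd^3/\ell$. Let $0<\epsilon\le1$ and*

$$w\ge5\ell+\Lambda\log(16D^2/\epsilon).\tag{8}$$

*Then, for every admissible train of any length $N$ and every $X\in L^2(\mathbb R)$,*

$$\|X^*_{N,w}-X^*_N\|\le\epsilon\|X_N^*\|.$$

*In particular, this holds whenever*

$$w\ge\Big\lceil\frac{d(d+1)(d+2)}{6(1-\beta^2)}\Big\rceil\Big(15+\log\frac1\epsilon\Big).$$

**Import and Proof Idea:** Subtracting the conclusions for two consecutive values of $N$ recovers the Windowing Theorem of [1]. The choice $\Lambda=L$ gives the optimal rate, as Section VI shows.

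For comparison, the proof in [1] reduces its one-step bound by a factor $e$ every

$$L_0=2d\Big/\log\Big(1+\frac1{1+d^2(K-1)}\Big)$$

spikes. By Theorem 1(b), $L_0/L\to12(\sqrt K+1)/(\sqrt K-1)$ as $d\to\infty$ with $\beta$ fixed. This limit always exceeds 12, is about 167 at $\beta=1/2$, and is unbounded as $\beta\to0$.

The proof first bounds the total squared error of $\ell$ consecutive steps. It then shows that the vectors $u_{n,w}$ are nearly orthonormal as a system. Define

$$e_{n,w}=\operatorname{dist}(u_n,V_{[n-w,n]}),$$

which is nonincreasing in $w$. Since $u_n\perp V_{[1,n-1]}$,

$$\Pi_{[n-w,n]}u_n=\langle u_n,u_{n,w}\rangle u_{n,w},\qquad e_{n,w}^2=1-\langle u_n,u_{n,w}\rangle^2=\|\Pi_{[1,n-1]}u_{n,w}\|^2.\tag{9}$$

A *ramp on $[a,a+\ell]$* is a sequence $\chi$ that equals 0 on one side of this interval, equals 1 on the other, and interpolates linearly across it.

**Lemma 2.** *Let $\chi$ be a ramp on $[a,a+\ell]$. If $\sum_jg_j\phi_j$ is orthogonal to every $\phi_i$ with $\chi_i\ne0$, then*

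$$\Big\|\sum_i\chi_ig_i\phi_i\Big\|^2\le\frac{d^3}{\ell^2}\sum_{a-\ell<i<a+2\ell}g_i^2.$$

**Proof:** The hypothesis gives $\sum_{i,j}\chi_i^2P_{ij}g_ig_j=0$. Using this and $|P_{ij}|\le1$,

$$\sum_{i,j}\chi_i\chi_jP_{ij}g_ig_j=-\frac12\sum_{i,j}(\chi_i-\chi_j)^2P_{ij}g_ig_j\le\frac12\sum_ig_i^2\sum_{|j-i|\le d}(\chi_i-\chi_j)^2.$$

The inner sum is at most $2d^3/\ell^2$. Since $d\le\ell$, it vanishes unless $a-\ell<i<a+2\ell$. ∎

**Lemma 3.** *For all integers $w\ge5\ell$ and $b$,*

$$\sum_{b\le n<b+\ell}e_{n,w}^2\le\sigma_w^2,\qquad\text{where }\sigma_w=De^{-(w-5\ell)/\Lambda}.$$

**Proof:** Put $a=b+\ell-w$, and let $\chi$ be the falling ramp on $[a,a+\ell]$. For $b\le n<b+\ell$, write $u_n=\sum g_i\phi_i$, where $g_i=\langle u_n,\psi_i\rangle$. Lemma 2 applies because $a+\ell\le n$. Also $\sum(1-\chi_i)g_i\phi_i\in V_{[n-w,n]}$, so $e_{n,w}\le\|\sum\chi_ig_i\phi_i\|$. Summing over $n$ and using the orthonormality of the $u_n$,

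$$\sum_{b\le n<b+\ell}e_{n,w}^2\le\frac{d^3}{\ell^2}\sum_{a-\ell<i<a+2\ell}\operatorname{dist}(\psi_i,V_{[1,b-1]})^2.$$

Every $i$ in this sum is less than $b-2\ell$. So Lemma 2 applies to $\psi_i=\sum_jG_{ij}\phi_j$ with the rising ramp on $[b-\ell,b]$, and gives

$$\operatorname{dist}(\psi_i,V_{[1,b-1]})^2\le\frac{d^3}{\ell^2}\sum_{b-2\ell<j<b+\ell}G_{ij}^2.$$

At most $9\ell^2$ pairs $(i,j)$ occur, and each has $j-i>w-5\ell$. By (7), the total is at most $36K^2d^6\ell^{-2}e^{-2(w-5\ell)/\Lambda}=\sigma_w^2$. ∎

**Proof of Theorem 2:** Since $\ell\le\lceil KB\rceil\le2Kd^3$, we have $D\ge3$. Thus (8) gives $w\ge5\ell$ and $\sigma_w\le\epsilon/(16D)\le1/48$.

The $u_{n,w}$ form a basis of $V_{[1,N]}$. Their Gram matrix $\Gamma$ therefore has the same eigenvalues as the restriction of $R_w$ to that space. With $\Gamma_-$ the strictly lower triangular part of $\Gamma$,

$$E:=\|R_w-\Pi\|=\|\Gamma-I\|\le2\|\Gamma_-\|.$$

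Let $r_n=\Pi_{[1,n-1]}u_{n,w}$. Then $\|r_n\|=e_{n,w}$ and $r_n\perp V_{[n-w,n-1]}$. For $p<n$ we have $\Gamma_{np}=\langle r_n,u_{p,w}\rangle$. Write $k=p-n+w$, so that $k<w$. We need three facts.

(i) If $k<-\ell$, then $\Gamma_{np}=0$. This follows from Assumption 1.

(ii) $\sum_{p<n}\Gamma_{np}^2\le\langle R_wr_n,r_n\rangle\le(1+E)e_{n,w}^2$.

(iii) If $k\ge0$, then $|\Gamma_{np}|\le e_{n,w}\,e_{p,k}$.

To see (iii), note that (9) gives $\Pi_{[p-k,p]}u_p=\langle u_p,u_{p,w}\rangle\Pi_{[p-k,p]}u_{p,w}$. So the projection of $u_{p,w}$ onto $V_{[p-k,p]}$ is at least as long as that of $u_p$. Hence $\operatorname{dist}(u_{p,w},V_{[p-k,p]})\le e_{p,k}$. Since $p-k=n-w$, the vector $r_n$ is orthogonal to this subspace, and (iii) follows.

By (i), we may write $\Gamma_-=\sum_{j\ge-1}\Gamma^{(j)}$, where $\Gamma^{(j)}$ keeps the entries with $j\ell\le k<(j+1)\ell$. Row $n$ of $\Gamma^{(j)}$ has Euclidean norm at most $\lambda_je_{n,w}$, where

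$$\lambda_j=\sqrt{1+E}\quad(-1\le j\le4),\qquad\lambda_j=\sigma_{j\ell}\le De^{-(j-5)}\quad(j\ge5).$$

The first value comes from (ii). The second comes from (iii), the inequality $e_{p,k}\le e_{p,j\ell}$, and Lemma 3.

For $x\in\mathbb R^N$, Cauchy–Schwarz in each row gives

$$\|\Gamma^{(j)}x\|^2\le\lambda_j^2\sum_px_p^2\sum_{n:\ j\ell\le p-n+w<(j+1)\ell}e_{n,w}^2\le\lambda_j^2\sigma_w^2\|x\|^2,$$

again by Lemma 3. Summing over $j$,

$$E\le2\sigma_w\big(6\sqrt{1+E}+2D\big)\le\sigma_w(12+6E+4D).$$

As $6\sigma_w\le1/2$ and $D\ge3$, this yields $E\le16D\sigma_w\le\epsilon$. The main claim follows from $X^*_{N,w}-X_N^*=(R_w-\Pi)X_N^*$.

For the last claim take $\Lambda=KB$. Then $\ell=\lceil KB\rceil$ and $D\le36$, so $\log(16D^2)<10$. ∎

## VI. Optimality among Decoders with Finite Delay

**Theorem 3 (Converse Windowing Theorem).** *For every $d\ge1$ and $\beta\in(0,1)$ there is a single continuous, compactly supported kernel of unit norm with the following property. Let $w\ge0$ and*

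$$0<\epsilon<\sqrt{\frac L{KB}}\;e^{-(w+d)/L}.$$

*Then there are an integer $N$, parameters $C,M,\delta$ in (1), and two continuous, compactly supported inputs whose first $N$ spikes are admissible, such that every decoder with delay $w$ has*

$$\Big\|\sum_{i\le N}\hat\alpha_i\phi_i-X_N^*\Big\|>\epsilon\|X\|$$

*for at least one of the two inputs $X$. Both inputs satisfy $M>2\|X\|_\infty\sqrt\tau$.*

**Import and Proof Idea:** The obstruction occurs for spike trains that the encoder really produces. The kernel is built from the extremal polynomial $q$, and a large $M$ makes the neuron fire almost periodically. The two inputs give identical spikes until the decoder has committed to $d$ particular coefficients, although their optimal values differ.

**Proof:** *Step 1: the periodic train.* Let $\zeta$ be continuous, of unit norm, and supported in $[0,1/2]$. Put

$$\Phi(t)=\sum_{k=0}^dq_k\zeta(t-k),\qquad\tau=d+\tfrac12.$$

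The functions $\zeta_r(t)=\zeta(r-t)$, $r\in\mathbb Z$, are orthonormal. Identify $\zeta_r$ with $z^r$ in $L^2$ of the unit circle. A spike at the integer time $i$ then becomes $\varphi_i=z^iq(1/z)$. The vectors $y_j=z^j/q(z)$ satisfy $\|y_j\|^2\le K$ and $\langle y_j,\varphi_i\rangle=\mathbf 1_{i=j}$. Since $q$ has no zero on the circle, they lie in the closed span of all the $\varphi_i$.

Let $P^0$ be the Gram matrix of $\varphi_1,\dots,\varphi_N$. Its inverse $G^0$ is the Gram matrix of the projections of $y_1,\dots,y_N$ onto the span of $\varphi_1,\dots,\varphi_N$. No $y_j$ lies in that span, because $1/q$ is not a polynomial. Hence

$$G^0_{jj}<K\qquad(1\le j\le N).\tag{10}$$

For an integer $a\ge1$, put $b=a+d+w$ and $N=a+b$. Define $x\in\mathbb R^N$ by

$$\sum_ix_iz^i=\frac{z^aq(z)}{1-\rho z}.$$

As $q(1/\rho)=0$, the vector $x$ is supported in $[a,a+d-1]$. Also $\sum x_iy_i=z^a/(1-\rho z)$. By shift invariance, as $a\to\infty$,

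$$x^TG^0x\to\frac1{1-\rho^2},\qquad(G^0x)_b\to\Big\langle\frac1{1-\rho z},\frac{z^{d+w}}{q(z)}\Big\rangle=\frac{\rho^{d+w}}{q(\rho)}.$$

By (6) and the hypothesis on $\epsilon$, we can fix $a$ so that

$$|(G^0x)_b|>\epsilon\sqrt K\sqrt{x^TG^0x}.\tag{11}$$

*Step 2: the inputs and their spikes.* Let $Y_j$ be $y_j$ with all terms $\zeta_r$, $r>N$, deleted. Then $\|Y_j\|\le\sqrt K$, and $\langle Y_j,\varphi_i\rangle=\mathbf 1_{i=j}$ for all integers $i\le N$. For $\eta>0$, put

$$X'=\eta\Big(Y_1+2\sum_{j=2}^NY_j\Big),\qquad X''=X'+Y_b,\qquad C=\eta,\qquad\delta=1.$$

Both inputs are finite combinations of shifted bumps. Let $\mathcal A$ be the autocorrelation of $\zeta$. It is continuous and supported in $[-1/2,1/2]$, with $\mathcal A(0)=1$ and $\mathcal A(t)<1$ for $t\ne0$. For either input,

$$(X*\Phi)(t)=\sum_{i\in\mathbb Z}\langle X,\varphi_i\rangle\mathcal A(t-i).$$

So the first spike is at $t_1=1$, and $(X*\Phi)(i)\ge2C$ for $2\le i\le N$.

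Let $H$ bound the absolute values of both convolutions. We claim that, for large $M$,

$$i-(i-1)H/M\le t_i\le i\qquad(1\le i\le N).\tag{12}$$

Suppose this holds for $i-1$. After that spike the threshold exceeds $H$ until time $t_{i-1}+1-H/M$. Without a further spike, it would fall continuously to $C$ at time $t_{i-1}+1$. This time is within $NH/M$ of $i$, so for large $M$ the convolution there exceeds $C$. The next spike therefore lies in $[t_{i-1}+1-H/M,\ t_{i-1}+1]$, which proves (12).

If $NH/M<1/2$, spikes more than $d$ positions apart have disjoint supports. As $M\to\infty$, both Gram matrices tend to $P^0$. By (10), both trains are thus admissible for large $M$. The two convolutions agree for $t\le b-1/2$, so the trains share their first $b-1$ spikes and thresholds.

*Step 3: the error.* Since $(a+d-1)+w=b-1$, a decoder with delay $w$ produces the same value of $x^T\hat\alpha$ for both inputs. For either input, Cauchy–Schwarz gives

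$$|x^T(\hat\alpha-\alpha)|\le\sqrt{x^TGx}\;\Big\|\sum_i(\hat\alpha_i-\alpha_i)\phi_i\Big\|.$$

Use primes for the quantities belonging to the two inputs. If both errors were at most $\epsilon\|X\|$, then

$$|x^T(\alpha''-\alpha')|\le\epsilon\big(\|X'\|\sqrt{x^TG'x}+\|X''\|\sqrt{x^TG''x}\big).$$

This inequality does not involve the decoder. As $M\to\infty$, its left side tends to $|(G^0x)_b|$, while the limit of its right side is at most $\epsilon(2\|X'\|+\sqrt K)\sqrt{x^TG^0x}$. Choosing first $\eta$ small and then $M$ large contradicts (11). ∎

Say that a decoder has *accuracy $\epsilon$* if its output is within $\epsilon\|X\|$ of $X_N^*$ for every choice of kernels, threshold parameters, input and $N$ for which the first $N$ spikes are admissible.

**Corollary 2 (Optimal window).** *Let $d\ge1$, $0<\beta<1$ and $0<\epsilon\le1$. The least window for which (2) has accuracy $\epsilon$, and the least delay for which any decoder has accuracy $\epsilon$, are both*

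$$L\Big[\log\frac1\epsilon+O\Big(\log\frac2\beta\Big)\Big],$$

*with an absolute implied constant.*

**Proof:** By Theorem 3 and Theorem 2 with $\Lambda=L$, both numbers lie between

$$L\log\frac1\epsilon-d-\frac L2\log\frac{KB}L\qquad\text{and}\qquad L\log\frac1\epsilon+5\ell+L\log(16D^2)+1.$$

Theorem 1(a) gives $1\le d\le\ell=O(L\log(2/\beta))$. Theorem 1(c) bounds $KB/L$ and $D$ by $6c\beta^{-5}$. ∎

## VII. Kernels without Compact Support

The gammatone kernels used in the experiments of [1] have exponential tails, so Assumption 1 applies to them only after truncation. Lemma 1 allows us to dispense with that assumption.

**Theorem 4 (Fading Kernel Theorem).** *Suppose Assumption 2 holds and $|P_{jk}|\le Ae^{-2\mu|j-k|}$, where $A,\mu>0$. Put*

$$W=\max\Big\{1,\ A\sum_{k\ge1}k^2e^{-\mu k}\Big\},\qquad s=\min\Big\{\mu,\frac1{4KW}\Big\},\qquad\Theta_w=\prod_{k>w}\coth^2\frac{sk}2.$$

*Then, for all $N$, all $w\ge0$ and all $X\in L^2(\mathbb R)$,*

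$$\|X_{N,w}^*-X_N^*\|\le(\Theta_w-1)\|X_N^*\|.$$

*Here $\Theta_w-1=O(e^{-sw})$, with a constant depending only on $s$.*

**Import and Proof Idea:** Suppose the kernels vanish for $t<0$ and satisfy $|\Phi^j(t)|\le A_0e^{-\nu t}$, as gammatones do. Suppose also that $M>2\|X\|_\infty\max_j\|\Phi^j\|_1$. By (1), spikes of one neuron are then at least $\delta/2$ apart. Hence

$$|t_j-t_k|\ge\Big(\frac{|j-k|}m-1\Big)\frac\delta2,\qquad|P_{jk}|\le\frac{A_0^2}{2\nu}e^{-\nu|t_j-t_k|}.$$

So the decay hypothesis holds with $\mu=\nu\delta/(4m)$. The proof enlarges the window one spike at a time and compares successive operators in the positive semidefinite order.

**Proof:** Write $f_g=1+2\sum_{k\ge1}c_k\cos k\theta$. Then $|c_k|\le Ae^{-2\mu k}$, so $|f_g''|\le2W$ on $\mathbb R$. Let $\lambda\le1$ be the minimum of $f_g$. Taylor's theorem at a minimizer and Lemma 1(a) give

$$K\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{dt}{\lambda+Wt^2}\ge\frac1{4\sqrt{\lambda W}}.$$

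Thus $\lambda\ge1/(16K^2W)$. Using $2(\cosh x-1)\le x^2e^{x}$ for $x\ge0$, we get $f_g(\mathrm is)\ge\lambda-s^2W\ge0$. Lemma 1(b) therefore applies with this $s$, to the train and to each consecutive part of it.

Let $Z_k=\sum_{a\in\mathbb Z}\Pi_{[a,a+k-1]}$, a finite sum, with $Z_0=0$. The $n$th term of (2) is $\Pi_{[n-w,n]}-\Pi_{[n-w,n-1]}$, so $R_w=Z_{w+1}-Z_w$. For $k\ge1$ and $b=a+k$, put

$$\Sigma_a=\Pi_{[a,b]}-\Pi_{[a+1,b-1]},\qquad\Delta_a=\Pi_{[a,b]}-\Pi_{[a,b-1]}-\Pi_{[a+1,b]}+\Pi_{[a+1,b-1]}.$$

Each $\Sigma_a$ is an orthogonal projection, and

$$\sum_a\Sigma_a=R_k+R_{k-1},\qquad\sum_a\Delta_a=R_k-R_{k-1}.$$

The operator $\Delta_a$ vanishes unless $1\le a<b\le N$. In that case let $x$ and $y$ be the normalized residuals of $\phi_a$ and $\phi_b$ with respect to $V_{[a+1,b-1]}$. They span the range of $\Sigma_a$, and

$$\Delta_a=\Sigma_a-\langle\cdot,x\rangle x-\langle\cdot,y\rangle y.$$

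On that plane $\Delta_a$ has eigenvalues $\pm\langle x,y\rangle$.

Let $H$ be the inverse Gram matrix of $\phi_a,\dots,\phi_b$. By the Schur complement formula, its $\{a,b\}$ block is the inverse Gram matrix of the two unnormalized residuals. Hence

$$|\langle x,y\rangle|=\frac{|H_{ab}|}{\sqrt{H_{aa}H_{bb}}}\le\operatorname{sech}(sk).$$

Summing over $a$ gives $\pm(R_k-R_{k-1})\preceq\operatorname{sech}(sk)(R_k+R_{k-1})$. Equivalently,

$$\tanh^2(sk/2)\,R_k\preceq R_{k-1}\preceq\coth^2(sk/2)\,R_k.$$

Since $R_k=\Pi$ for $k\ge N-1$, iteration yields $\Theta_w^{-1}\Pi\preceq R_w\preceq\Theta_w\Pi$. So $\|R_w-\Pi\|\le\Theta_w-1$. ∎

## VIII. Conclusion

Under bounded overlap and the projection bound of [1], the errors of windowed decoding do not accumulate. The simple windowed recursion attains the best worst-case rate available to any deterministic decoder with the same delay, and this rate is given by the scalar problem (3). The optimality is over all encoders with given $d$ and $\beta$. A particular kernel bank may permit a much shorter window, and the rate in Theorem 4 is not claimed to be sharp.

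## Appendix A. Proof of the Memory Length Theorem

**Part (a).** The lower bound is (4). Cauchy–Schwarz applied to the Taylor series of $1/q$ gives $q(\rho)^{-2}\le K/(1-\rho^2)$. Multiplying by (6) gives $1\le KB\gamma$.

**Part (b), upper bound.** We repeat these two estimates with the constant coefficients separated. By (5), $1-\rho\le\gamma$ and $\rho^2/(1-\rho^2)\le L/2$,

$$|q(\rho)|\le\gamma\Big(q_0d+\sqrt{2B(1-q_0^2)}\Big),\qquad\frac1{|q(\rho)|}\le\frac1{q_0}+\sqrt{(K-q_0^{-2})L/2}.$$

Put $x=\sqrt{q_0^{-2}-1}$ and $y=\sqrt{Kq_0^2-1}$. Multiplying the two bounds gives

$$L\le(d+x\sqrt{2B})(1+y\sqrt{L/2}).$$

Since $(1+xy)^2\le(1+x^2)(1+y^2)=K$, we have $xy\le\kappa$ and $x,y\le\sqrt{K-1}$. Solving the quadratic inequality in $\sqrt L$,

$$\sqrt L\le\kappa\sqrt B+d\sqrt{(K-1)/2}+\big(d+\sqrt{2B(K-1)}\big)^{1/2}.\tag{13}$$

Let $\kappa d\to\infty$. By passing to subsequences, we may assume that $\kappa$ is bounded or that $\kappa\to\infty$. In the first case $K-1=O(\kappa)$, and (13) gives $\sqrt L\le\kappa\sqrt B\,(1+O((\kappa d)^{-1/2}))$. In the second case part (a) gives $L\le KB=(1+o(1))\kappa^2B$.

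**Part (b), lower bound.** Put $\nu_k=d-2k$ and

$$F(\theta)=\Big(\frac1{d+1}\sum_{k=0}^d\cos\frac{\nu_k\theta}2\Big)^2,\qquad S(\theta)=\sum_{k=0}^d\nu_k\sin\frac{\nu_k\theta}2,\qquad h=1-F+\frac{\kappa S^2}{2B}.$$

Then $h$ is a nonnegative cosine polynomial of degree at most $d$. As $\operatorname{av}(S^2)=2B$, its mean is at most $1+\kappa$. We will use

$$\frac1{1-F(\theta)}\le1+\frac{3\pi^2}{d^2\theta^2}\qquad(0<|\theta|\le\pi).\tag{14}$$

For $|\theta|\le\pi/d$, this follows from

$$1-F=\frac2{(d+1)^2}\sum_{j,k=0}^d\sin^2\frac{(j-k)\theta}2\ge\frac{d^2\theta^2}{3\pi^2}.$$

For $\pi/d\le|\theta|\le\pi$, it follows from

$$F\le\big((d+1)\sin(\theta/2)\big)^{-2}\le\min\{1/2,\ \pi^2/(d\theta)^2\}.$$

Now let

$$\eta=(\kappa d)^{-1/3}\to0,\qquad s=\frac{1+12\eta^2}{\kappa^2B},\qquad\xi=-h(\mathrm is).$$

Since $F(\mathrm is)\ge1$ and $-S(\mathrm is)^2\ge B^2s^2$, we have $\xi\ge\kappa Bs^2/2$. Since $ds=O(\eta^6)$, we also have $\xi=O(d^2s^2+\kappa Bs^2)=O(\eta^9)$. All implied constants are absolute. The polynomial $h+\xi$ is positive on $\mathbb R$, vanishes at $\mathrm is$, and has mean at most $(1+\xi)(1+\kappa)$.

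We bound $\operatorname{av}(1/(h+\xi))$ on two ranges, for small $\eta$.

- For $|\theta|\le\eta/d$ we have $|S(\theta)|\ge B|\theta|(1-\eta^2/24)$. Hence $h+\xi\ge\frac{\kappa B}2(1-\eta^2/12)(\theta^2+s^2)$. This range contributes at most $(1+\eta^2)/(\kappa Bs)$.
- For $\eta/d<|\theta|\le\pi$ we have $h+\xi\ge(1+\xi)(1-F)$. By (14) and $1/(\eta d)=\kappa\eta^2$, this range contributes at most $(1+3\pi\kappa\eta^2)/(1+\xi)$.

Therefore

$$\operatorname{av}(h+\xi)\,\operatorname{av}\Big(\frac1{h+\xi}\Big)\le(1+\kappa)\Big(1+\kappa\Big[3\pi\eta^2+\frac{(1+\xi)(1+\eta^2)}{1+12\eta^2}\Big]\Big).$$

The square bracket equals $1-(11-3\pi)\eta^2+O(\eta^4)$, which is below 1 for small $\eta$. The product is then at most $(1+\kappa)^2=K$, so $(h+\xi)/\operatorname{av}(h+\xi)$ belongs to $\mathcal C$. Hence

$$L\ge\frac1s=\frac{\kappa^2B}{1+12\eta^2}.$$

**Part (c).** We have $K/\kappa^2=(1-\sqrt{1-\beta^2})^{-2}\le4\beta^{-4}$. By (b), there is an absolute constant $c_0$ such that $L\ge\kappa^2d^3/12$ whenever $\kappa d\ge c_0$. In that case $Kd^3/L\le48\beta^{-4}$. If $\kappa d<c_0$, part (a) gives

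$$Kd^3/L\le Kd^2\log(\sqrt2/\beta)\le4c_0^2\beta^{-4}\log(\sqrt2/\beta).$$

Both bounds are $O(\beta^{-5})$. ∎
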